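\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfm}{\textnormal{\textsc{Sfm}}}
\newcommand{\eo}{\textnormal{EO}}

\title{Simpler Parametric Submodular Function Minimization\\ by Cutting Toward an Optimal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a nonnegative integral submodular function on $n$ elements, with maximum value $M$, and let $d\in\Z^n$ have a positive entry. Line search asks how far the ray spanned by $d$ stays inside the extended polymatroid of $f$. Gupta and Zhu recently solved this problem exactly in time
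\[
O\bigl(n^2\log(nM\|d\|_1)\cdot\eo+n^3\log(nM\|d\|_1)\bigr)+O(1)\cdot\sfm,
\]
where $\eo$ is the cost of one evaluation of $f$ and $\sfm$ is the cost of one exact submodular minimization.

We give a short proof of their theorem, which also removes the $\sfm$ term. It rests on one lemma: sorting the coordinates of a point either exposes an optimal set or yields a hyperplane that separates the point from a fixed small cube. A cutting plane method that is fed these hyperplanes must therefore expose an optimal set. No lifting, Fenchel duality, perturbation or rounding phase is needed.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords}} Submodular optimization; Line Search; Separation Oracles}

\section{Introduction}

Let $E=[n]$, and let $f:2^E\to\Z_+$ be submodular with $f(\emptyset)=0$.\footnote{Lowering a positive $f(\emptyset)$ to zero affects neither submodularity nor $P(f)$.} With the shorthand $x(S)\coloneqq\sum_{i\in S}x_i$, the extended polymatroid of $f$ is
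\[
P(f)\coloneqq\{x\in\R^n: x(S)\le f(S)\text{ for all }S\subseteq E\}.
\]
For a direction $d\in\Z^n$ that has a positive entry, we wish to compute
\[
\lambda^\star\coloneqq\max\{\lambda\ge 0:\lambda d\in P(f)\}.
\]
Define the \emph{ratio} of a set $S$ as $\lambda_S\coloneqq f(S)/d(S)$ if $d(S)>0$, and as $\lambda_S\coloneqq+\infty$ otherwise. Since $f\ge0$, a set with $d(S)\le0$ places no restriction on $\lambda\ge0$, so
\begin{equation}\label{eq:ratio}
\lambda^\star=\min_{S\subseteq E}\lambda_S .
\end{equation}
We call $S$ \emph{optimal} if $\lambda_S=\lambda^\star$. A search that starts at another integral point $x_0\in P(f)$ is the same problem for the function $f-x_0$. Steps of this kind are taken, for instance, when a point of a submodular polytope is decomposed into vertices \cite{gls}. We write $M\coloneqq\|f\|_\infty$ and $L\coloneqq\log(nM\|d\|_1)$, and exclude the trivial cases $n=1$ and $M=0$. Running times count arithmetic operations, evaluations of $f$ (cost $\eo$) and exact submodular minimizations (cost $\sfm$).

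\subsection{Related Work}

When $d\ge0$, the minimizers of $f-\lambda d$ can be chosen to grow with $\lambda$, and parametric combinatorial algorithms take advantage of this \cite{fi}. Directions of mixed sign lack this structure. Nagano \cite{nagano} handled them in strongly polynomial time by parametric search. Goemans, Gupta and Jaillet \cite{ggj} then proved that the discrete Newton method stops after $O(n^2)$ submodular minimizations, and Dadush, Koh, Natura and V\'egh \cite{dknv} gave a simpler analysis for an accelerated variant.

The closest work is that of Gupta and Zhu \cite{gz}, whose main theorem (Theorem~6.2 there) we reprove. They embed the problem in a base polytope with one more coordinate, and use Fenchel conjugates of exact penalty functions to obtain the dual problem $\min\{F(x):x\ge0,\ d^\top x=1\}$, where $F$ is the Lov\'asz extension. They then eliminate a variable, perturb $f$ to bound the domain, and solve the dual approximately with the cutting plane method of Jiang, Lee, Song and Wong \cite{jlsw}. A constant number of Newton steps, each costing one $\sfm$, makes the answer exact.

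Our ingredients also have a history. Greedy vectors \cite{edmonds} have served as cutting planes since Gr\"otschel, Lov\'asz and Schrijver \cite{gls}. Replacing $\lambda$ by the ratio of a set just found is Dinkelbach's update \cite{dinkelbach}. Cutting with a subgradient of $F(x)-\lambda d^\top x$ is the usual way to treat a convex-over-linear ratio; see \cite{bf} for a link between Dinkelbach's method and cutting planes. B\"uhler et al.\ \cite{brsh} use level sets to pass from ratios of Lov\'asz extensions to ratios of set functions. Running a feasibility algorithm and keeping its best query is a standard reduction (see \cite[Theorem~42]{lsw}). Our oracle is closest to the sliding technique for ordinary submodular minimization, used by Dadush, V\'egh and Zambelli \cite{dvz} and by Ene and Nguyen \cite[Section~4.2]{en}. There the best value seen on a prefix shifts $f$ by a constant before the cut is formed. Here the best ratio tilts $f$ along $d$.

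\subsection{Contribution}

We prove the theorem of \cite{gz} by looking for an optimal set directly. Lemma~\ref{lem:cut} gives an oracle that separates every query from a small cube, unless the query already exposes an optimal set. The only outside result needed is the feasibility algorithm of \cite{jlsw}, from which the convex minimization algorithm used in \cite{gz} is itself derived. Since no approximate solution is ever produced, there is nothing to round, and the $\sfm$ term disappears. The algorithm of \cite{jlsw} is randomized, so both weakly polynomial bounds in Table~\ref{tab:results} hold with high probability.

\begin{table}[ht]
\centering\small
\caption{Exact line search along directions of arbitrary sign, with $L=\log(nM\|d\|_1)$.}
\label{tab:results}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
\textbf{Reference} & \textbf{Runtime} & \textbf{Method}\\
\hline
Goemans, Gupta, Jaillet \cite{ggj} & $O(n^2)\cdot\sfm$ & Newton steps\\
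\hline
Gupta, Zhu \cite{gz} & $O(n^2L\cdot\eo+n^3L)+O(1)\cdot\sfm$ & Dual, then Newton steps\\
\hline
\textbf{This work} & $O(n^2L\cdot\eo+n^3L)$ & One feasibility run\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} records two facts about greedy vectors. Section~\ref{sec:dual} shows that an optimal set also solves the dual problem; we need this only because \cite{gz} states its theorem for the dual. Section~\ref{sec:oracle} constructs the oracle, and Section~\ref{sec:cpm} deduces the running time.

\section{Preliminaries}\label{sec:prelim}

Write $\one_S$ for the indicator vector of $S$. Given $x\in\R^n_+$, sort its coordinates as $x_{\pi_1}\ge\dots\ge x_{\pi_n}$, breaking ties by index. The \emph{prefixes} of $x$ are the sets $S_k\coloneqq\{\pi_1,\dots,\pi_k\}$ for $k\in[n]$, and we put $S_0\coloneqq\emptyset$. The \emph{greedy vector} $v$ of $x$ and the \emph{Lov\'asz extension} at $x$ are defined by
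\[
v_{\pi_k}\coloneqq f(S_k)-f(S_{k-1}),\qquad F(x)\coloneqq v^\top x .
\]
Thus $v(S_k)=f(S_k)$ for all $k$, and $\|v\|_\infty\le M$.

The first fact is Edmonds' observation \cite{edmonds} that $v\in P(f)$. Indeed, for any $S\subseteq E$, submodularity gives
\begin{equation}\label{eq:greedy}
v(S)=\sum_{k:\,\pi_k\in S}\bigl(f(S_k)-f(S_{k-1})\bigr)
\le\sum_{k:\,\pi_k\in S}\bigl(f(S\cap S_k)-f(S\cap S_{k-1})\bigr)=f(S).
\end{equation}

For the second, write $x=\sum_{k=1}^n c_k\one_{S_k}$, where $c_k=x_{\pi_k}-x_{\pi_{k+1}}\ge0$ for $k<n$ and $c_n=x_{\pi_n}\ge0$. Then
\begin{equation}\label{eq:prefix}
(v-\lambda d)^\top x=\sum_{k=1}^n c_k\bigl(f(S_k)-\lambda d(S_k)\bigr)\ge0
\qquad\text{for every real $\lambda$ with } 0\le\lambda\le\min_{k}\lambda_{S_k}.
\end{equation}
Here the terms with $d(S_k)>0$ are nonnegative because $\lambda\le\lambda_{S_k}$, and the others because $f\ge0$ and $\lambda\ge0$.

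\section{Dual of the line search problem over $P(f)$}\label{sec:dual}

The duality theorem of Gupta and Zhu \cite[Theorem~4.1]{gz} can be read off from \eqref{eq:prefix}.

\begin{theorem}[Duality]\label{thm:dual}
We have $\min\{F(x):x\ge0,\ d^\top x=1\}=\lambda^\star$. For every optimal set $S$, the point $\one_S/d(S)$ attains this minimum.
\end{theorem}

\begin{proof}
By \eqref{eq:ratio} we may take $\lambda=\lambda^\star$ in \eqref{eq:prefix}, so $F(x)\ge\lambda^\star d^\top x=\lambda^\star$ for every feasible $x$. The point $x=\one_S/d(S)$ is feasible and has $S$ as a prefix, so $F(x)=f(S)/d(S)=\lambda^\star$.
\end{proof}

\section{Exposing an optimal set via separation}\label{sec:oracle}

Relabel the elements so that $d_1>0$. To each $x\in\R^n$ we attach a set $T(x)$ and a vector $a(x)$.
\begin{itemize}
\item If $x$ has a negative coordinate, let $x_i$ be the first one. Put $T(x)\coloneqq\{1\}$ and $a(x)\coloneqq-\one_{\{i\}}$.
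\item If $x\ge0$, compute its prefixes $S_1,\dots,S_n$ and its greedy vector $v$. Let $T=T(x)$ be the first set of least ratio in the list $\{1\},S_1,\dots,S_n$, and put
\[
a(x)\coloneqq d(T)\,v-f(T)\,d .
\]
\end{itemize}
The set $\{1\}$ has finite ratio, so $d(T(x))>0$ always. Computing $T(x)$ and $a(x)$ takes $O(n\cdot\eo+n^2)$ time, even if every prefix is written out.

Fix an optimal set $S^\star$ and consider the cube
\[
K\coloneqq\one_{S^\star}+[0,\delta]^n,\qquad \delta\coloneqq\frac{1}{4nM\|d\|_1}.
\]
The set $S^\star$ and the cube $K$ appear only in the analysis.

\begin{lemma}\label{lem:cut}
Let $x\in\R^n$. If $T(x)$ is not optimal, then $a(x)^\top y<a(x)^\top x$ for all $y\in K$. In particular, $T(x)$ is optimal whenever $x\in K$.
\end{lemma}

\begin{proof}
Write $T=T(x)$ and $a=a(x)$, suppose that $T$ is not optimal, and let $y\in K$. If $x$ has a negative coordinate, then $a^\top y=-y_i\le0<-x_i=a^\top x$.

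Now let $x\ge0$. We have $a=d(T)(v-\lambda_Td)$, and no prefix has ratio below $\lambda_T$. Hence $a^\top x\ge0$ by \eqref{eq:prefix}. On the other hand, \eqref{eq:greedy} and $\lambda_T>\lambda_{S^\star}$ give
\begin{equation}\label{eq:neg}
a^\top\one_{S^\star}\le d(T)\bigl(f(S^\star)-\lambda_T\,d(S^\star)\bigr)<0 .
\end{equation}
Since $a$ is integral, $a^\top\one_{S^\star}\le-1$. Also $\|a\|_1\le\|d\|_1\cdot nM+M\|d\|_1\le 1/(2\delta)$. Therefore
\[
a^\top y\le a^\top\one_{S^\star}+\delta\|a\|_1\le-\tfrac12<0\le a^\top x .
\]
The last assertion of the lemma follows because the strict inequality fails for $y=x$.
\end{proof}

As an illustration, take the two-element function from \cite{gz}, with $f(\{1\})=f(\{2\})=2$ and $f(E)=3$, and let $d=(1,3)$. The sets $\{1\}$, $\{2\}$ and $E$ have ratios $2$, $2/3$ and $3/4$. At $x=(1,0)$ we get $v=(2,1)$ and $T(x)=E$, which is not optimal. The vector $a(x)=4v-3d=(5,-5)$ separates $x$ from a neighborhood of $\one_{\{2\}}=(0,1)$. Every nonnegative point $y$ with $a(x)^\top y<0$ has the optimal set $\{2\}$ as a prefix.

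\section{Applying the Cutting Plane Method}\label{sec:cpm}

A \emph{separation oracle} for a convex set $C\subseteq\R^n$ takes a point $x$. It either reports that $x\in C$, or returns a vector $a$ with $a^\top y<a^\top x$ for all $y\in C$. We use the main result of Jiang, Lee, Song and Wong.

\begin{theorem}[{\cite[Theorem~1.1 and Section~1.2]{jlsw}}]\label{thm:jlsw}
There is a randomized algorithm that takes $R>r>0$ and a separation oracle for a convex set $C\subseteq[-R,R]^n$ and, with high probability in $n$, either finds a point of $C$ or correctly reports that $C$ contains no ball of radius $r$. It uses $O(n\log\kappa)$ oracle queries and $O(n^3\log\kappa)$ additional time, where $\kappa=nR/r$.
\end{theorem}

We adopt two conventions. First, the algorithm queries any point that it outputs, at the price of one more query. Second, it is halted if it is about to exceed the stated bounds or to perform an undefined step. It then obeys these bounds whatever answers it receives.

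\begin{theorem}\label{thm:main}
Let $f:2^E\to\Z_+$ be submodular with $f(\emptyset)=0$ and $\|f\|_\infty=M$, and let $d\in\Z^n$ have a positive entry. With high probability, an optimal set, the exact value $\lambda^\star$, and an exact minimizer of $F$ over $\{x\ge0:d^\top x=1\}$ can be computed in time
\[
O\bigl(n^2\log(nM\|d\|_1)\cdot\eo+n^3\log(nM\|d\|_1)\bigr).
\]
One additional $\sfm$ call decides whether the output is correct.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:jlsw} with $R=2$ and $r=\delta/2$, answering each query $x$ with $a(x)$.\footnote{If $M$ is not given, use $\sum_i f(\{i\})$ in its place when defining $\delta$. By submodularity and nonnegativity this number lies between $M$ and $nM$, so the proofs and the asymptotic bounds are unchanged.} Output a set $T$ of least ratio among $\{1\}$ and the sets $T(x)$ at the queried points. Since $\kappa=16n^2M\|d\|_1$, there are $O(nL)$ queries, and the total time is $O(n^2L\cdot\eo+n^3L)$.

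Call a point $x$ \emph{good} if $T(x)$ is optimal. We must show that, with high probability, some query is good. By Lemma~\ref{lem:cut}, $a(x)$ is a correct separation answer for $K$ at every point that is not good. So by changing our answers at good points only, we obtain a true separation oracle for $K$. The cube $K$ lies in $[-2,2]^n$ and contains a ball of radius $r$. With high probability, a run with the true oracle therefore queries a point of $K$, and such a point is good. With the same random bits, that run and ours coincide up to and including the first good query. Hence our run also makes a good query, and $T$ is optimal.

It follows that $\lambda^\star=f(T)/d(T)$, and $\one_T/d(T)$ solves the dual by Theorem~\ref{thm:dual}. Finally, $T$ is optimal exactly when $\lambda_Td\in P(f)$. This holds exactly when the submodular function $S\mapsto d(T)f(S)-f(T)d(S)$ is nonnegative, which one minimization decides.
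\end{proof}

Repeating the run until the check succeeds gives an algorithm that never errs. With high probability it stops after one round, within the bound $O(n^2L\cdot\eo+n^3L)+O(1)\cdot\sfm$ of \cite{gz}.

\begin{remark}
Integrality was used only to pass from \eqref{eq:neg} to the whole cube. For real $f\ge0$ and real $d$, Lemma~\ref{lem:cut} therefore holds with $K=\{\one_{S^\star}\}$. Given a separation oracle for a single unknown point of $\{0,1\}^n$, the algorithm of Jiang, Lee, Song and Zhang \cite{jlsz} finds that point with high probability, using $O(n^2\log n)$ queries and $O(n^4\log n)$ arithmetic operations. With it in place of Theorem~\ref{thm:jlsw}, the same proof solves line search in time $O(n^3\log n\cdot\eo+n^4\log n)$, whatever the magnitudes of $f$ and $d$.
\end{remark}

\end{document}
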